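\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\one}{\bm{1}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\vy}{\bm{y}}

\title{An elementary proof of the efficiency-confidence trade-off for
transductive conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

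\begin{abstract}
A transductive predictor returns one set of label vectors for a whole batch of
inputs. Behboodi, Correia, Massoli and Louizos proved a finite-sample lower bound
on the expected size of this set in terms of conditional entropy and dispersion.
Their proof quotes the Berry--Esseen inequality with constant $1$. The short proofs
of that inequality do not reach this constant, which has been obtained through
Fourier analysis and numerical optimization. We prove the bound from first
principles in under two pages, using only calculus and Fubini's theorem, with
$(1+\sqrt{2\pi})/4<0.88$ in place of $1$. The main device is a nonnegative random
shift of the log-likelihood, built from the law of a single summand. We also show
that the bound implies the quoted inequality, so no proof can bypass it.
\end{abstract}

\section{Introduction}
When a batch of predictions is acted on as a whole, one wants a set that contains
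all the true labels at once with a prescribed probability. Transductive conformal
prediction \citep{vovk} supplies such sets. \citet{behboodi} determined how large
they must be. For $n$ test points and confidence $1-\alpha$, the logarithm of the
expected size is at least $nH(Y|X)+\sqrt n\sigma\Q^{-1}(\alpha)$, up to corrections
that their main theorem makes explicit for every $n$.

Their proof has two parts. A brief counting argument reduces the problem to a tail
probability of the log-likelihood. That probability is then estimated by citing the
Berry--Esseen inequality with constant $1$. Almost all the work lies in the
citation, and the value of the constant is part of the theorem. The textbook Fourier
proof gives $3$, and Stein's short proof gives $6.5$. Is there a short proof of the
bound, exactly as stated, that leaves nothing to a citation?

We make two contributions. First, we give a \textbf{complete elementary proof}, with
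a slightly better constant. It uses no characteristic functions, smoothing
inequality, induction on $n$, or numerical optimization. Second, we show that the
bound is \textbf{equivalent to the i.i.d.\ Berry--Esseen inequality with the same
constant}. The normal approximation is therefore the part that any simpler proof has
to simplify. We keep the counting argument, which takes one line.

\section{Transductive Conformal Predictors}
\label{sec:setting}

\paragraph{Notation.} Logarithms are natural, and $x_\pm=\max(\pm x,0)$. We write
$\varphi$ and $\Phi$ for the standard normal density and distribution function, and
$\Q=1-\Phi$, with $\Q^{-1}(1)=-\infty$.

\paragraph{Predictors and confidence.} The setting is that of \citet{behboodi}. The
test pairs $(X_{m+i},Y_{m+i})$, $1\le i\le n$, are i.i.d.\ copies of a pair
$(X,Y)\sim P$, whose label lies in a finite set $\mathcal Y$. They are independent
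of the labeled data $\mZ=Z_1^m$. Put $\mX=(X_{m+1},\dots,X_{m+n})$ and
$\mY=(Y_{m+1},\dots,Y_{m+n})$, so that
$P(\mY|\mX)=\prod_i P(Y_{m+i}|X_{m+i})$. A \emph{predictor} is any measurable rule
$\Gamma=\Gamma(\mZ,\mX)\subseteq\mathcal Y^n$, conformal or not. Any random seed can
be included in $\mZ$. The predictor has \emph{confidence} $1-\alpha$ if
$\P(\mY\notin\Gamma)\le\alpha$.

\begin{definition}
The \emph{efficiency rate} of $\Gamma$ is $\gamma_{n,m}:=\frac1n\log\E|\Gamma|$. The
conditional entropy $H$, the \emph{dispersion} $\sigma$ and the third moment $\rho$
are given by
\[
H:=H(Y|X)=-\E\log P(Y|X),\quad
\sigma^2:=\E\big(\log P(Y|X)+H\big)^2,\quad
\rho:=\E\big|\log P(Y|X)+H\big|^3 .
\]
These three quantities are finite because $\mathcal Y$ is finite.
\end{definition}

\section{Elementary Bounds on Efficiency-Confidence Trade-off}
\label{sec:main}

\paragraph{The finite-sample bound.} Throughout, let
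\[
\kappa:=\frac{1+\sqrt{2\pi}}{4}=0.8766\ldots
\]
The case $C=1$ of the next statement is the main theorem of
\citet[Theorem~3.5]{behboodi}, where $\sigma>0$ is implicit. The proofs for this
section are in Appendix~\ref{app:proofs}.

\begin{theorem}
\label{thm:main}
Let $\sigma>0$ and $C\ge\kappa$. For every $n$, every predictor with confidence
$1-\alpha$, and every $\Delta>0$ with
$\alpha+\frac{C\rho}{\sqrt n\sigma^3}+\Delta\le1$,
\begin{equation}
\label{eq:main}
n\gamma_{n,m}\ \ge\ \log\Delta+nH(Y|X)
+\sqrt n\,\sigma\,\Q^{-1}\Big(\alpha+\frac{C\rho}{\sqrt n\sigma^3}+\Delta\Big).
\end{equation}
\end{theorem}

\paragraph{Normal approximation by a random shift.} The theorem rests on the
following estimate, which we prove in full.

\begin{lemma}
\label{lem:normal}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with mean $0$ and variance $1/n$. Put
$W=\sum_i\xi_i$ and $L=n\E|\xi_1|^3<\infty$. Then
\[
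\P(W\le z)\ \ge\ \Phi(z)-\kappa L\qquad\text{for all } z\in\R .
\]
\end{lemma}

The starting point is Stein's equation $f'(w)-wf(w)=\one\{w\le z\}-\Phi(z)$. The
usual obstacle is the jump of $f'$ at $z$. We evaluate the equation at $W+U$, for an
independent $U\ge0$. Since $\P(W\le z)\ge\P(W+U\le z)$, the shift never has to be
removed. If $\xi_1+\dots+\xi_{n-1}+U$ has a density bounded by $\theta$, then
averaging makes $f'$ $\theta$-Lipschitz, and the error is at most
\[
\frac{\theta L}{2}+\frac{\sqrt{2\pi}}4\,\E U .
\]
An explicit shift has $\E U\le(\frac32-\theta)L$. Because
$\frac12\le\frac{\sqrt{2\pi}}4\le\frac23$, the error is then at most $L$, which is
what the case $C=1$ requires.

\paragraph{On necessity of the normal approximation.} One might hope that the slack
$\log\Delta$, or the special form of the summands, permits a proof that avoids the
Berry--Esseen inequality. The next result rules this out. It is not used in proving
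Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:equiv}
Fix $C>0$. Suppose that \eqref{eq:main} holds with this $C$ for all finite label
sets, all distributions with $\sigma>0$, all $n$, all predictors and all admissible
$\Delta$. Then $\sup_z|\P(W\le z)-\Phi(z)|\le CL$ for all $W$ and $L$ as in
Lemma~\ref{lem:normal}.
\end{proposition}

\begin{remark}[\textbf{Companion results}]
The trade-off inequality of \citet[Theorem~3.1]{behboodi} is proved along the way,
as \eqref{eq:count}. Their phase transition, second-order expansion and oracle
achievability bound are recovered in Appendix~\ref{app:asymp}.
\end{remark}

\section{Related Works}
The counting argument goes back to \citet{verduhan}, and the form used here is that
of \citet{behboodi}. Combining such an argument with a normal approximation is the
standard route to second-order coding bounds \citep{strassen,ppv,kv}.
\citet{correia} connected conformal prediction with list decoding and bounded the
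set size by Fano's inequality, which does not give the dispersion term.

The inequality of \citet{berry} and \citet{esseen} has two kinds of proofs. The short
ones give large or unspecified constants: $3$ in \citet[Section~XVI.5]{feller}, $6.5$
in Stein's proof \citep{hochen,chen}, and an unspecified constant in the induction of
\citet{bolthausen} and the exposition of \citet{vershynin}. Constants below $1$ come
from refined Fourier estimates and numerical work. For i.i.d.\ summands they include
$0.8197$ \citep{zolotarev}, $0.7975$ \citep{vanbeek}, $0.4785$ \citep{tyurin} and
$0.4748$ \citep{shevtsova}. The statement of Lemma~\ref{lem:normal} is thus known,
and our contribution is its proof. We know of no earlier proof that reaches the
constant $1$ without characteristic functions.

Several ingredients are borrowed, although each is proved below. The method is that
of \citet{stein}, and the two properties of $f$ that we use are classical
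\citep[Lemma~2.3]{cgs}. The variable $T$ in our proof is the zero-bias transform of
\citet{gr}. Both $T$ and the density bound \eqref{eq:half} occur in Stein's proof
\citep[Section~5]{chen}, which is the argument closest to ours. Inequality
\eqref{eq:tg} is due to \citet{tyurin} and \citet{goldstein}. Our derivation of it
symmetrizes over two copies, in the spirit of the exchangeable-pair construction in
\citet{gr}. We believe that the shift $U$, its use in Stein's equation, and the short
derivation of \eqref{eq:tg} are new. Appendix~\ref{app:compare} compares the proofs
in more detail.

\section{Conclusion}
The finite-sample efficiency-confidence bound is equivalent to the i.i.d.\
Berry--Esseen inequality with the same constant. With constant $1$, both follow from
one random shift and one integration by parts. Our shift is built from the common
law of the summands, and we have not treated test points with different
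distributions.

\appendix

\section{Proofs of Section~\ref{sec:main}}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Given $(\mZ,\mX)$, the vector $\mY$ has law $P(\cdot|\mX)$. Splitting according to
whether $\mY\in\Gamma$, we get for every $\beta>0$
\begin{equation}
\label{eq:count}
\P\big(P(\mY|\mX)\le\beta\big)
\le\alpha+\E\sum_{\vy\in\Gamma}P(\vy|\mX)\,\one\{P(\vy|\mX)\le\beta\}
\le\alpha+\beta\,\E|\Gamma| .
\end{equation}
Take $\xi_i=(\log P(Y_{m+i}|X_{m+i})+H)/(\sqrt n\sigma)$, so that
$L=\rho/(\sqrt n\sigma^3)$. We may assume $\alpha+CL+\Delta<1$, since otherwise the
right side of \eqref{eq:main} is $-\infty$. Choose
\[
z=-\Q^{-1}(\alpha+CL+\Delta),\qquad \beta=\exp(-nH+\sqrt n\sigma z).
\]
The left side of \eqref{eq:count} is then $\P(W\le z)$. By Lemma~\ref{lem:normal},
proved next, it is at least $\Phi(z)-CL=\alpha+\Delta$. Hence
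$\E|\Gamma|\ge\Delta/\beta$, which is \eqref{eq:main}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:normal}}
\label{app:normal}
\begin{proof}
Write $\xi=\xi_n$ and $V=W-\xi$.

\medskip\noindent\textbf{Step 1: the shift.} Since $\E\xi=0$, we can define
\[
p(t):=n\E[\xi\,\one\{\xi>t\}]=n\E[-\xi\,\one\{\xi\le t\}].
\]
Use the first form for $t\ge0$ and the second for $t<0$. This shows that $p\ge0$
and, by Fubini, that $\int p=n\E\xi^2=1$. Let $T$ have density $p$ and be independent
of the $\xi_i$. By symmetry of the summands, the density of $V+T$ at $x$ is
\begin{equation}
\label{eq:half}
\E\,p(x-V)=n\E[\xi\,\one\{W>x\}]=\E[W\one\{W>x\}]\le\E W_+=\tfrac12\E|W|\le\tfrac12 .
\end{equation}
Fubini also gives $\E T_\pm=\frac n2\E\xi_\pm^3$, so $\E T_++\E T_-=L/2$. Put
$q=\P(T>-L/2)$. Using Fubini again, and then $x-L/2\le x^2/(2L)$,
\[
1-q=n\E\big[\xi_-(\xi_--L/2)_+\big]\le\frac{n\E\xi_-^3}{2L}
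=\frac12-\frac{\E T_+}{L}.
\]
Thus $\E T_+\le(q-\frac12)L$, and in particular $q>0$.

Let $U\ge0$ be independent of the $\xi_i$, with the law of $T+L/2$ conditioned on
being positive. Conditioning multiplies probabilities by at most $1/q$. So, with
$\theta:=1/(2q)\ge\frac12$,
\begin{equation}
\label{eq:shift}
V+U\text{ has a density bounded by }\theta,
\qquad
\E U\le\frac L2+\frac{\E T_+}{q}\le\Big(\frac32-\theta\Big)L .
\end{equation}

\medskip\noindent\textbf{Step 2: the test function.} Let
$f(w):=\Phi(\min(w,z))\,\Q(\max(w,z))/\varphi(w)$. This function is continuous, and
differentiation gives
\begin{equation}
\label{eq:stein}
f'(w)-wf(w)=\one\{w\le z\}-\Phi(z),
\end{equation}
where $f'(z)$ denotes the left derivative. We need two facts.

\smallskip
(a) \emph{$0\le f\le c:=\sqrt{2\pi}/4$.} The number
$4\Phi(w)\Q(w)=1-(2\Phi(w)-1)^2$ is the standard Gaussian mass outside the square
$[-|w|,|w|]^2$. It is at most the mass outside the inscribed disc, which is
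$e^{-w^2/2}$. Hence $f(w)\le\Phi(w)\Q(w)/\varphi(w)\le c$.

\smallskip
(b) \emph{$f'$ is a difference of two nondecreasing functions with values in
$[0,1]$.} The function
\[
r(w):=\frac{w\Q(w)}{\varphi(w)}=\int_0^\infty we^{-ws-s^2/2}\,ds
=1-\int_0^\infty se^{-ws-s^2/2}\,ds
\]
is increasing on $\R$ and less than $1$. Now $wf(w)$ equals $-\Q(z)r(-w)$ for
$w\le z$ and $\Phi(z)r(w)$ for $w\ge z$. So it is increasing and lies between
$-\Q(z)$ and $\Phi(z)$. By \eqref{eq:stein},
$f'(w)=\big(wf(w)+\Q(z)\big)-\one\{w>z\}$, which proves (b).

\medskip\noindent\textbf{Step 3: integration by parts.} If $F:\R\to[0,1]$ is
nondecreasing and $x>y$, then \eqref{eq:shift} gives
\[
0\le\E\big[F(V+U+x)-F(V+U+y)\big]
\le\theta\int_\R\big(F(v+x)-F(v+y)\big)\,dv\le\theta(x-y).
\]
Two numbers in $[0,\theta(x-y)]$ differ by at most $\theta(x-y)$. By (b), the bounded
function $g(x):=\E f(V+U+x)$ therefore has a bounded, $\theta$-Lipschitz derivative
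$g'(x)=\E f'(V+U+x)$. In particular $|g''|\le\theta$ almost everywhere. For all real
$x,y$, integration by parts yields
\begin{equation}
\label{eq:parts}
g(x)-g(y)-xg'(y)+yg'(x)=\int_y^x s\,g''(x+y-s)\,ds .
\end{equation}
Multiply by $x-y$. The right side becomes at most
$\theta(x-y)\int_y^x|s|\,ds=\frac\theta2(x-y)(x|x|-y|y|)$. Substitute two independent
copies of $\xi$ for $x$ and $y$, and take expectations. As $\E\xi=0$ and
$\E\xi^2=1/n$, the result is
\begin{equation}
\label{eq:tg}
2\,\E[\xi g(\xi)]-\frac2n\,\E g'(\xi)\le\theta\,\E|\xi|^3 .
\end{equation}
Here $\E g'(\xi)=\E f'(W+U)$, and $n\E[\xi g(\xi)]=\E[Wf(W+U)]$ by symmetry of the
summands. So \eqref{eq:tg} says that $\E[Wf(W+U)-f'(W+U)]\le\theta L/2$. Using
$U\ge0$, \eqref{eq:stein}, (a) and \eqref{eq:shift}, we conclude that
\begin{align*}
\Phi(z)-\P(W\le z)&\le\Phi(z)-\P(W+U\le z)\\
&=\E\big[Wf(W+U)-f'(W+U)\big]+\E\big[Uf(W+U)\big]\\
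&\le\frac{\theta L}2+c\Big(\frac32-\theta\Big)L
\ \le\ \Big(\frac14+c\Big)L=\kappa L .
\end{align*}
The last inequality holds because $c\ge\frac12$ and $\theta\ge\frac12$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:equiv}}
\begin{proof}
First let $X$ take finitely many nonnegative integer values, with mean $\mu$ and
variance $s^2>0$. Fix an integer $K\ge2$. Given $X$, let $Y$ be uniform on
$\{1,\dots,K^X\}$. Then $-\log P(Y|X)=X\log K$, so $H=\mu\log K$ and
$\sigma=s\log K$. Put $\xi_i=(X_{m+i}-\mu)/(s\sqrt n)$. The corresponding $W$ and $L$
do not depend on $K$, and $L=\rho/(\sqrt n\sigma^3)$.

Fix $z$. If $W\le z$, let $\Gamma$ consist of all $K^{\sum_iX_{m+i}}$ label vectors of
positive conditional probability. Otherwise let $\Gamma$ be empty. This predictor has
error $\alpha=\P(W>z)$, and $n\gamma_{n,m}\le(n\mu+\sqrt n\,sz)\log K$. Whenever
$\alpha+CL+\Delta<1$, inequality \eqref{eq:main} gives
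\[
\frac{\log\Delta}{\sqrt n\,s\log K}+\Q^{-1}(\alpha+CL+\Delta)\le z .
\]
Letting $K\to\infty$ and then $\Delta\to0$, we obtain $\Q(z)\le\alpha+CL$. This also
holds trivially when $\alpha+CL\ge1$. In other words,
\begin{equation}
\label{eq:oneside}
\P(W\le z)\le\Phi(z)+CL .
\end{equation}

Increasing affine maps of $X$ leave $W$ and $L$ unchanged, so \eqref{eq:oneside}
holds whenever $X$ takes finitely many rational values. Any nonconstant $X$ with a
finite third moment is an $L^3$ limit of such variables. Along this approximation $L$
converges and $W$ converges in law. Hence \eqref{eq:oneside} holds at the continuity
points of the limiting distribution function, and then everywhere by right
continuity. Applying it to $-X$ at $-z$ gives $\P(W<z)\ge\Phi(z)-CL$.
\end{proof}

\section{Discussion on Asymptotics and Achievability}
\label{app:asymp}
These deductions follow \citet{behboodi}.

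\paragraph{Phase transition.} Take $\beta=e^{-n(H-\delta)}$ with $\delta>0$ in
\eqref{eq:count}. By Chebyshev's inequality, a predictor with confidence $1-\alpha_n$
satisfies
\[
1-\alpha_n\le\frac{\sigma^2}{n\delta^2}+e^{n(\gamma_{n,m}-H+\delta)} .
\]
This includes the case $\sigma=0$. Since $\delta$ is arbitrary,
$\liminf_n(1-\alpha_n)>0$ forces $\liminf_n\gamma_{n,m}\ge H$, and
$\limsup_n\gamma_{n,m}<H$ forces $1-\alpha_n\to0$.

\paragraph{Second-order expansion.} Fix $\alpha\in(0,1)$, assume $\sigma>0$, and take
$\Delta=n^{-1/2}$ in \eqref{eq:main}. Since $\Q^{-1}$ is Lipschitz near $\alpha$,
\[
n\gamma_{n,m}\ge nH+\sqrt n\sigma\Q^{-1}(\alpha)-\tfrac12\log n+O(1).
\]

\paragraph{Achievability.} Let $W$ and $L$ be as in Appendix~\ref{app:main}, and
suppose $\kappa L<\alpha<1$. Put $t=\Q^{-1}(\alpha-\kappa L)$ and
$\beta=\exp(-nH-\sqrt n\sigma t)$. The set $\{\vy:P(\vy|\mX)\ge\beta\}$ has at most
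$1/\beta$ elements. By Lemma~\ref{lem:normal} applied to $-W$, it contains $\mY$ with
probability $\P(-W\le t)\ge1-\alpha$. For fixed $\alpha$, this predictor therefore has
$n\gamma_{n,m}\le nH+\sqrt n\sigma\Q^{-1}(\alpha)+O(1)$.

\section{Comparison with prior works}
\label{app:compare}

\paragraph{Comparison with \citet{behboodi}.} Appendix~\ref{app:main} is their
reduction in condensed form. The difference lies in what supports it. Written out in
full, their proof contains a Berry--Esseen proof with constant at most $1$. The ones
we know need a smoothing inequality, estimates of characteristic functions on several
ranges, and numerical evaluation of the resulting bound. Appendix~\ref{app:normal}
replaces all of this.

\paragraph{Comparison with Stein's proof.} In the account of
\citet[Section~5]{chen}, the bound \eqref{eq:half} is converted into a concentration
inequality for $V$. That inequality controls the jump of $f'$, the continuous part of
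$f'$ is estimated separately, and the errors add up to $6.5L$. This does not give
\eqref{eq:main} with $C=1$. Here one monotonicity estimate handles both parts of
$f'$, and their contributions do not add because they have opposite signs.

\paragraph{Comparison with \citet{tyurin} and \citet{goldstein}.} These papers
establish \eqref{eq:tg} as a sharp Wasserstein bound between a law and its zero-bias
transform. They reduce it to laws on at most three points and then examine cases.
Here it follows by averaging the single identity \eqref{eq:parts}.

\end{document}
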